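# A Label Propagation Counterexample to Information Retention in Majority Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In majority dynamics, agents receive independent noisy signals about a binary truth and then repeatedly adopt the majority opinion of their neighbors. The networks known to destroy this information have unbounded degrees, and it has been open whether bounded degree prevents such a failure. We show that it does not. We construct regular expanders of fixed degree and arbitrarily large size, and an infinite regular graph, on which every agent converges to the wrong opinion with probability bounded away from zero. The same graphs work for synchronous updates, for asynchronous updates, and for agents who start out silent. The construction iterates the mechanism of Cai et al. (2021), in which expansion carries a label from a source population to a target without passing on the teacher's error. A variant lets a group of fixed size dictate the outcome with probability close to one. For synchronous updates, we also show that signals of accuracy 4/5 suffice on every large finite graph of bounded degree.

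## 1 Introduction

A large population with independent, slightly informative signals can find the truth by voting. If its members talk before they vote, their opinions become dependent, and the guarantee may be lost. Majority dynamics is a standard model of this effect. Following Tamuz and Tessler (2015), a family of networks *retains information* if some estimator recovers the truth from the limiting opinions, with error probability tending to zero as the network grows.

Some networks do not retain information. Berger (2001) constructed arbitrarily large graphs in which a set of constant size, if initially unanimous, converts everyone else. Such examples need unbounded degrees. In a graph of maximum degree $\Delta$, a set $W$ opposed by all other agents can convert only $O(\Delta|W|)$ of them (see Appendix C).

For bounded degrees, the existing results are positive but need a second assumption. Tamuz and Tessler (2015) prove retention under a uniform bound on the growth of balls. Feldman et al. (2014) study agents who start out silent and speak in random order. They prove that a correct consensus forms if the normalized nontrivial eigenvalues are small compared with the bias of the signals. Both works leave open what happens without the second assumption. To our knowledge, the following question has remained unanswered:

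<p align="center"><i>Does bounded degree alone guarantee that the truth can be read<br>from the final opinions of a large network?</i></p>

We answer it negatively in all of these models. Our starting point is the analysis of domain adaptation by Cai et al. (2021). They show that when a source and a target population together expand, a locally consistent labeling has a small minority set. A teacher on the source then only selects the majority label, and the error on the target does not scale with the teacher's error. Such a transfer can be repeated indefinitely without errors accumulating.

The limit of majority dynamics is locally consistent in a weak sense. We therefore arrange a chain of expanding populations of doubling size, each teaching the next, so that the label of the first one reaches everybody.

The difficulty is that the later populations have signals of their own. If they pooled those signals, they would find the truth before the label arrived. We prevent this by grouping agents into cliques. A clique is large enough to keep its own opinion in balanced surroundings, but too small to resist a teacher.

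Our contributions are the following. 1) We construct bounded-degree regular expanders that reach a wrong consensus with probability bounded below independently of their size (Theorem 2.1). 2) We show that a group of fixed size can dictate the outcome of a bounded-degree network with probability close to one (Theorem 3.1). 3) We prove that synchronous dynamics cannot fail in this way above an accuracy that does not depend on the degree (Theorem 4.1).

### 1.1 Related work

Mossel et al. (2014) study information aggregation under majority dynamics. They give failing examples of unbounded degree, and positive results for graphs with enough symmetry and for expanders with enough initial bias. Mossel and Tamuz (2017) survey the area. For initially silent agents, positive results are also known on preferential attachment trees (Bahrani et al., 2020) and on binomial random graphs that are not too dense (Mohan and Prałat, 2024).

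Two ingredients come from elsewhere. A seed that launches a wave along a chain of coupled random graphs is familiar from spatially coupled codes (Kudekar et al., 2011). The potential used for Theorem 4.1 is due to Goles and Olivos (1980).

The closest work in method is Cai et al. (2021), which builds on the expansion assumption of Wei et al. (2021). We use its mechanism rather than its theorems. There, a consistent point agrees with its entire perturbation set, whereas a stable agent need only agree with half of its neighbors. We therefore need a spectral form of expansion, and balanced labelings can be stable as well. Our construction uses these balanced states to keep the target populations undecided until the label reaches them.

## 2 Label Propagation in Majority Dynamics

Section 2.1 defines the dynamics and the networks, Section 2.2 states the main theorem, and Section 2.3 outlines its proof.

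### 2.1 Setting

Let $G$ be a simple graph of bounded degree. The signals $\sigma_v\in\{\pm1\}$ are independent, with $\mathbb P[\sigma_v=1]=p$. If the truth is a uniform sign $\theta$ and the signals have accuracy $\frac12+\delta$, then conditionally on $\theta$ we have $p=\frac12+\theta\delta$.

Opinions $X_t(v)$ lie in $\{-1,0,1\}$, where $0$ means silence. An update at $v$ sets
$$X(v)\leftarrow \operatorname{sign}\Big(\sum_{w\sim v}X(w)+\alpha X(v)+\tfrac12\sigma_v\Big).\tag{1}$$
The fixed parameter $\alpha\in\{0,1\}$ says whether agents count their own opinion. The last term only breaks ties. We consider three schedules.

- **Sync.** $X_0=\sigma$, and all vertices update at times $1,2,\dots$
- **Async.** $X_0=\sigma$, and each vertex updates when its own rate-one Poisson clock rings.
- **Silent.** $X_0=0$, with the same clocks. For $\alpha=0$ on a finite graph, this is the model of Feldman et al. (2014).

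With $\alpha=0$ and odd degrees, the first two are ordinary majority dynamics, and ties never occur. Rule (1) is monotone and commutes with a global change of sign. A neighbor sum of absolute value at least $2$ decides the update.

Our networks are built from a layered graph $H$ with parameters $k$, $n$ and $\ell\in\{2,3,\dots,\infty\}$. Its layers $V_0,V_1,\dots,V_\ell$ have sizes $|V_0|=n$ and $|V_j|=2^{j-1}n$ for $j\ge1$. Consecutive layers are joined by a biregular graph in which each vertex of $V_j$ has $2k$ neighbors in $V_{j-1}$. We also place a $4k$-regular graph inside $V_0$, and another inside $V_\ell$ if $\ell$ is finite.

Thus $H$ is $6k$-regular. With the convention $V_{\ell+1}=V_\ell$, every vertex of $V_j$ with $j\geq1$ has $4k$ neighbors in $V_{j+1}$.

For a function $f$ on $H$, let $Af(x)$ be its average over the neighbors of $x$, and let $E_jf$ be its average over $V_j$. For $j\geq1$ put
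$$\bar E_jf:=\tfrac13E_{j-1}f+\tfrac23E_{j+1}f=E_j(Af).$$

**Definition 2.1 (Expanding Chain).** The graph $H$ is an *expanding chain* if the following hold.

(a) For every $f$ and every $j\ge1$,
$$E_j\big[(Af-\bar E_jf)^2\big]\le \tfrac4k\,\bar E_j[f^2].\tag{2}$$

(b) In each layer, for all but a $1/k$ fraction of the vertices, the ball of radius $k$ induces a tree.

The network is the Cartesian product $G_\ell=H\,\square\,K_k$. That is, each $x\in H$ becomes a *clique* $\{x\}\times[k]$, and each *slice* $H\times\{a\}$ is a copy of $H$. The $6k$ neighbors of a vertex within its slice are its *outer neighbors*, and the degree is $d=7k-1$. We call $V_j\times\{a\}$ a *cell*, and $\mathcal S=V_0\times[k]$ the *source*.

**Lemma 2.1 (Existence).** For all large $k$, all $n\ge n_0(k)$ and all $\ell$, there is a connected simple expanding chain. For finite $\ell$, it can be chosen so that the second adjacency eigenvalue of $G_\ell$ is at most $(1-\frac1{1400})d$.

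From now on, $H$ is such a chain.

### 2.2 Main Theorem

**Theorem 2.1 (Wrong Consensus with Bounded Degree).** For every sufficiently large $k$ there are $n$ and $\delta_0,c>0$ with the following property. For every $2\le\ell\le\infty$, each of the three schedules, and every $p$ with $|p-\frac12|\le\delta_0$, the dynamics on $G_\ell$ satisfies
$$\mathbb P[\text{every vertex converges to }-1]\ge c,\qquad \mathbb P[\text{every vertex converges to }+1]\ge c.$$

**Corollary 2.1 (Loss of Information).** Let the signals have accuracy $\frac12+\delta$, where $0<\delta\le\delta_0$. On every $G_\ell$, all agents converge to the wrong opinion with probability at least $c$. Every estimator of the truth from the limiting opinions errs with probability at least $c$.

Indeed, each of the two unanimous outcomes has probability at least $c$ under each value of the truth. Each therefore contributes at least $c/2$ to the error of any estimator.

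**Remark 1.** The degree, the bias and $c$ stay fixed as the network grows. On $G_\infty$, the initial signals determine the truth almost surely, but the limiting opinions do not. Taking $k$ even makes the degree odd.

**Remark 2.** Mossel et al. (2014) and Feldman et al. (2014) need expansion that is strong relative to the bias. By Lemma 2.1, this cannot be weakened to a spectral gap bounded away from zero, even for regular graphs.

### 2.3 Proof Sketch for Theorem 2.1

We compare $X$ with a *reference process* $Y$ that uses the same signals and clocks. In $Y$, a source vertex ignores its neighbors and adopts its own signal whenever it updates. All other vertices follow (1).

First, with unbiased signals, almost every clique takes a side.

**Lemma 2.2 (Polarization of Cliques).** For each schedule there is an absolute constant $T$ such that the following holds for large $k$, $n\ge n_0(k)$ and $p=\frac12$. Let $Q$ be a uniformly random clique of a layer $j\ge1$. With probability at least $0.999$, at least $0.999k$ members of $Q$ hold the same nonzero opinion in $Y_T$.

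By symmetry, about half of the cliques take each side. Expansion shows that nearly all of the negative ones have enough support to stay negative forever. A small bias does not change this.

**Lemma 2.3 (A Frozen Set in Every Cell).** For large $k$ there is $\delta_0\in(0,\frac14]$ such that the following holds for $\varepsilon>0$, $n\ge n_0(k,\varepsilon)$ and $|p-\frac12|\le\delta_0$. With probability at least $1-\varepsilon$, there is a set of density at least $0.48$ in every cell on which $Y_t=-1$ for all $t\ge T$.

The next lemma is the propagation step. We will apply it, within a slice, to the vertices that do not converge to $-1$.

**Lemma 2.4 (Upper Bound on the Minority Set).** Let $k\ge10^5$, and let $P\subseteq V(H)$ have density $\rho_j\le0.52$ in every layer $V_j$. Suppose each vertex of $P\setminus V_0$ has at least a $0.41$ fraction of its neighbors in $P$.

(a) If $\rho_{j-1}\le0.1$, then $\rho_j\le5000/k$.

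(b) If $\rho_0=0$, then $P=\emptyset$.

In part (a), layer $j-1$ is a teacher that may have error $0.1$, and the bound on the target depends only on the expansion. This is what allows the step to be iterated.

Call a trajectory of the source *negative* if it lies pointwise at or below $Y$ on $\mathcal S$, and every source vertex is eventually $-1$.

**Proposition 2.1 (Propagation from the Source).** Under the conditions of Lemma 2.3, the following holds with probability at least $1-\varepsilon$. For every negative trajectory imposed on the source, all other vertices, updating by (1), converge to $-1$.

Theorem 2.1 follows because the source has fixed size and keeps a unanimous opinion by itself. Complete proofs are in Appendices A and B.

## 3 Label Propagation from a Decisive Source

The constant $c$ above is small because we wait for the source to be unanimous by chance. Proposition 2.1 does not depend on the internal structure of the source, so we can use one that almost always reaches a decision.

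Add new vertices to enlarge $\mathcal S$ to a set $\mathcal S'$ of size $N$, and make $\mathcal S'$ a complete graph. The resulting network $G'_\ell$ has maximum degree $N-1+2k$, independently of $\ell$. All degrees are odd if $k$ and $N$ are even.

Under Sync and Async, the *verdict* is the majority of the signals in $\mathcal S'$, with ties broken by a fair coin. Under Silent, it is the signal of the first member of $\mathcal S'$ to speak.

**Theorem 3.1 (A Group of Fixed Size Decides).** Fix a large $k$, and let $\delta_0$ be as in Lemma 2.3. For every $\varepsilon>0$ there are $n$ and $N$ with the following property. For all $\ell$, all three schedules and $|p-\frac12|\le\delta_0$, with probability at least $1-\varepsilon$ every vertex of $G'_\ell$ converges to the verdict.

This has two consequences for signals of accuracy $\frac12+\delta$, where $0<\delta\le\delta_0$.

1. **Complete cascades.** Under Silent, the entire network copies one agent. It is wrong with probability at least $\frac12-\delta-\varepsilon$.
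2. **Nearly maximal failure probability.** Under Sync and Async, wrong consensus has probability at least $\frac12-2\varepsilon$ once $\delta$ is small in terms of $N$, uniformly in $\ell$. By monotonicity and symmetry, no network has a wrong-consensus probability above $\frac12$.

## 4 Retention for Accurate Signals

Our construction uses weak signals. For synchronous updates some restriction of this kind is necessary, however large the degree bound is.

**Theorem 4.1 (Retention at Accuracy 4/5).** Consider Sync with $\alpha=0$ on a finite graph $(V,E)$ whose degrees are odd and at most $\Delta$. Let the signals have accuracy at least $4/5$. With probability $1-O(\Delta^4/|V|)$, at least $0.55|V|$ agents are correct at every even time $t\ge2$.

The proof is in Appendix C.

## 5 Conclusion

Bounded degree does not protect majority dynamics from a wrong consensus, even on regular expanders. Expansion can carry the label of a fixed group through an unlimited sequence of larger populations. Our degree is large and our $\delta_0$ is small, and we have not optimized either. For synchronous dynamics on finite graphs, the supremum of the accuracies at which some bounded-degree family loses information lies in $(\frac12,\frac45]$. Its value remains open.

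## A Proof of Theorems 2.1 and 3.1

### A.1 Proof of Lemma 2.1

We use two published results. For fixed degrees, each holds with probability tending to one as the size grows.

- A uniformly random simple $D$-regular graph has all nontrivial eigenvalues at most $2\sqrt{D-1}+o(1)$ in absolute value (Friedman, 2008).
- A uniformly random simple $(D_1,D_2)$-biregular bipartite graph has second eigenvalue at most $\sqrt{D_1-1}+\sqrt{D_2-1}+o(1)$ (Brito et al., 2022).

Choose the regular and biregular blocks of $H$ independently and uniformly, conditioned on the bounds $2\sqrt D$ and $\sqrt{D_1}+\sqrt{D_2}$ respectively. For large $n$, each conditioning event has probability at least $\frac12$.

With respect to the uniform probability measures on the layers, the averaging operator of each block then has norm at most $2/\sqrt k$ on mean-zero functions. On $V_j$, the operator $A$ is a combination of two such operators with weights $\frac13$ and $\frac23$. Convexity gives (2). The same bounds show that each block is connected.

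For (b), the configuration model shows that any $r\le 2k+1$ specified edges within $2k+1$ layers of $V_j$ are all present with probability $O_k(|V_j|^{-r})$. The conditioning costs at most a factor $2$ for each block involved. So the expected number of cycles of length at most $2k+1$ in these layers is $O_k(1)$. The same then holds for the expected number of vertices of $V_j$ whose ball is not a tree. By Markov's inequality, (b) fails in some layer with probability $O_k(\sum_j1/|V_j|)=O_k(1/n)$, which is less than $1$.

Now let $\ell$ be finite and $B\subseteq V(H)$. After complementing if necessary, $B$ contains at most half of $V_\ell$. The eigenvalue bound inside $V_\ell$ gives
$$|\partial B|\ge k|B\cap V_\ell|.$$
Orient the edges between layers away from $V_0$. Out-degree minus in-degree equals $2k$ outside $V_\ell$ and $-2k$ on $V_\ell$, so
$$|\partial B|\ge2k|B\setminus V_\ell|-2k|B\cap V_\ell|.$$
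Adding three times the first inequality to the second gives $|\partial B|\ge k|B|/4$. By Cheeger's inequality, the Laplacian gap of $H$ is at least $k/192$. The gap of a Cartesian product is the smaller of the gaps of its factors, and $K_k$ has gap $k$. Since $d<7k$, the claim follows. ∎

### A.2 Locality of the reference process

**Lemma A.1.** For all $k$ and $T$ there is $M=M(k,T)$ with the following property. For each $v$, let $\varphi_v\in[-1,1]$ be a function of the trajectory of $Y$ on the clique of $v$ during $[0,T]$. Then for every $p$:

(a) The average of $\varphi_v$ over a cell of layer $j$ has variance at most $M/|V_j|$.

(b) $|\mathbb E_p\varphi_v-\mathbb E_{1/2}\varphi_v|\le M|p-\frac12|$.

*Proof.* Under Sync, $\varphi_v$ depends only on signals within distance $T+1$ of $v$, and both claims follow.

For the other schedules, call a self-avoiding path $v_0,\dots,v_r$ *active* if $v_0,\dots,v_{r-1}$ have rings at decreasing times in $[0,T]$. The trajectory of $v_0$ is determined by the signals and clocks on its active paths. The expected number of active paths of length $r$ starting in a given clique is at most
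$$k(dT)^r/r!.\tag{3}$$

Hence, except with probability at most (3), $\varphi_v$ agrees with a function of the randomness within distance $r+2$ of $v$. If $v$ and $w$ are more than $2r+4$ apart, their covariance is therefore $O(k(dT)^r/r!)$. Balls grow at most exponentially, so $\sum_w|\mathrm{Cov}(\varphi_v,\varphi_w)|$ is bounded in terms of $k$ and $T$. This proves (a).

For (b), use the same clocks, and couple each signal so that it differs with probability $|p-\frac12|$. By (3), the expected number of relevant signals is at most $ke^{dT}$. ∎

### A.3 Proof of Lemma 2.3

Let $F_0$ consist of the vertices with $Y_T=-1$ that lie either in the source or in a clique with at least $0.9k$ opinions equal to $-1$.

At $p=\frac12$, the law of $Y$ is invariant under a change of sign and under permutations of the slices. By Lemma 2.2, the expected density of $F_0$ in every cell outside the source is at least $0.999^2/2\ge0.499$. In the source it is $\frac12$, or $\frac12(1-e^{-T})$ under Silent. This is also at least $0.499$ for the $T$ chosen in Appendix B.

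Put $\delta_0=\min(\frac14,\,0.004/M)$. By Lemma A.1(b), all these expectations are at least $0.495$ when $|p-\frac12|\le\delta_0$. By Lemma A.1(a) and Chebyshev's inequality, $F_0$ has density at least $0.49$ in every cell, except with probability at most
$$\sum_j\frac{kM}{0.005^2|V_j|}\le\frac{3kM}{0.005^2\,n}\le\varepsilon.$$

We now prune $F_0$. Given $F_i$, call a vertex outside the source *weak* if less than a $0.47$ fraction of its outer neighbors lie in $F_i$. Obtain $F_{i+1}$ from $F_0$ by deleting all weak vertices and all cliques with more than $0.1k$ weak members. By induction, the sets $F_i$ decrease.

Suppose $F_i$ has density at least $0.48$ in every cell. Apply (2) to its indicator in each slice. The weak vertices then have density at most $\omega:=4\cdot10^4/k$ in every cell. So at most a $10\omega$ fraction of the cliques in any layer are deleted. For large $k$, the density of $F_{i+1}$ in every cell is at least $0.49-11\omega\ge0.48$. Cells are finite, so $F=\bigcap_iF_i$ satisfies the same bound.

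The pruning stabilizes on every finite set. Hence each $v\in F\setminus\mathcal S$ has at least $0.8k-1$ clique neighbors and at least $2.82k$ outer neighbors in $F$. As long as $F$ is entirely negative, the neighbor sum of $v$ is at most
$$d-2(3.62k-1)=1-0.24k\le-2.$$
Source vertices in $F$ never change again. Therefore $F$ stays negative after time $T$. ∎

### A.4 Proof of Lemma 2.4

Let $f$ be the indicator of $P$.

(a) We have $\bar E_jf\le\frac13(0.1)+\frac23(0.52)=0.38$, while $Af\ge0.41$ on $P\cap V_j$. Inequality (2) gives $0.03^2\rho_j\le4/k$, which proves the claim.

(b) By (a) and induction, $\rho:=\sup_j\rho_j\le0.1$. Thus $\bar E_jf=\bar E_j[f^2]\le\rho$ for every $j\geq1$. Applying (2) again gives $0.31^2\rho_j\le4\rho/k$. Taking the supremum over $j$ yields $\rho\le\rho/2$, so $\rho=0$. ∎

### A.5 Proof of Proposition 2.1

Work on the event of Lemma 2.3. Almost surely, every vertex updates at arbitrarily late times.

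Impose a negative source trajectory. By monotonicity, $X_t\le Y_t$ everywhere. Let $\widetilde P$ be the set of vertices that do not converge to $-1$. It misses the source and has density at most $0.52$ in every cell.

Each $v\in\widetilde P$ has more than $d/2-1$ neighbors in $\widetilde P$, since otherwise its neighbor sum would eventually stay at or below $-2$. So it has at least $2.5k-0.5\ge0.41\cdot6k$ outer neighbors in $\widetilde P$. Lemma 2.4(b), applied to each slice, shows that $\widetilde P$ is empty. ∎

### A.6 Proof of Theorem 2.1

Take $\varepsilon=\frac14$ in Proposition 2.1. The constant trajectory $-1$ is negative. So the process with the source pinned to $-1$ converges to $-1$ everywhere with probability at least $\frac34$. This event depends only on the randomness outside the source.

Under Sync and Async, suppose all source signals are $-1$. This has probability at least $4^{-kn}$. Each source vertex has $5k-1$ neighbors in the source and $2k$ outside, so the source stays negative and $X$ is the pinned process.

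Under Silent, require in addition that every source clock rings before $t_*=1/(4kn)$. Require also that no clock in $V_1\times[k]$ rings before $t_*$. This last event has probability $e^{-1/4}\ge\frac34$ and depends only on randomness outside the source. Then the whole source announces $-1$ before any outside vertex reads it, and it stays negative. Outside the source, $X$ is again the pinned process.

By independence, in all cases we may take
$$c=\tfrac12\big((1-e^{-t_*})/4\big)^{kn}.$$
Changing all signs gives the statement for $+1$. ∎

### A.7 Proof of Theorem 3.1

Choose $n$ so that Proposition 2.1 and its sign-reversed version each fail with probability at most $\varepsilon/3$. It suffices to show that, for large $N$, the following holds except with probability $\varepsilon/3$: every update in $\mathcal S'$ yields the verdict. In that case a verdict of $-1$ makes the trajectory of $\mathcal S$ negative, and a verdict of $+1$ is symmetric.

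Under Sync and Async, the signal sum over $\mathcal S'$ has absolute value at least $2k+3$ except with probability $O(k/\sqrt N)$. Every member has at most $2k$ outside neighbors. So each update yields the verdict, and can only move the sum further from zero.

Under Silent, with probability tending to one as $N\to\infty$, the first $2k+2$ rings in $\mathcal S'$ occur at distinct vertices of $\mathcal S'\setminus\mathcal S$. These have no outside neighbors, so they all copy the first speaker. From then on, they outweigh the outside neighbors of any member. ∎

## B Proof of Lemma 2.2

Throughout, $p=\frac12$, $\eta=10^{-3}$ and $\pi(t)=1-e^{-t}$. Set $T=2$ under Sync and $T=1+\ln(4/\eta)$ otherwise. Probabilities include the choice of $Q$.

Let $Z_t$ be the sum of $Y_t$ over $Q$, and let $h_t(v)$ be its sum over the outer neighbors of $v$. An update at $v\in Q$ yields $+1$ if $Z+h(v)\ge3$ just before it.

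### B.1 Preliminary bounds

By sign symmetry, all cell averages of $Y_t$ have mean zero. By Lemma A.1(a), their second moments are at most $M/n$. Take $n\ge36k^2M$ and apply (2) within a slice, using $h_t=6k\,AY_t$. For the member $v$ of $Q$ in any given slice, and $t\le T$, we obtain
$$\mathbb E\,h_t(v)^2\le\begin{cases}144k+1&\text{under Sync and Async},\\ 144k\,\pi(t)+1&\text{under Silent}.\end{cases}\tag{4}$$
Under Async, $(Y_t-Y_0)/2$ is nonzero at a given vertex with probability at most $t$. The same argument gives
$$\mathbb E\,(h_t(v)-h_0(v))^2\le4(144kt+1).\tag{5}$$

Fix absolute constants $\kappa>0$ and $\gamma\in(0,\eta)$ such that, for all large $m$:

- A sum of $m$ independent fair signs has absolute value at least $4\kappa\sqrt m$ with probability at least $1-\eta/8$.
- Any sum $W$ of at most $36m$ independent fair signs satisfies $\mathbb P[W\ge-\kappa\sqrt m]\ge\frac12+\gamma$.

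The first follows from the central limit theorem. For the second, Chebyshev's inequality and unimodality bound $\mathbb P[|W|\le\kappa\sqrt m]$ from below, and $W$ is symmetric.

Under Sync and Async, put $\xi_v=1$ if $h_0(v)\ge-\kappa\sqrt k$, and $\xi_v=-1$ otherwise. The members of $Q$ lie in different slices. So, given $Q$, the $\xi_v$ are independent of each other and of the signals in $Q$, and each has mean at least $2\gamma$. Except with probability $O(1/k)$,
$$\sum_{v\in Q}\xi_v\ge\tfrac32\gamma k\quad\text{and}\quad Z_0\le\tfrac12\gamma k.\tag{6}$$
Also, $|Z_0|\ge4\kappa\sqrt k$ with probability at least $1-\eta/8$. Below we treat positive sums. Negative sums are symmetric.

### B.2 The synchronous schedule

If $Z_0\ge4\kappa\sqrt k$, then $Y_1(v)\ge\xi_v$ on $Q$, so (6) gives $Z_1\ge\gamma k$. At time $2$, every member with $|h_1(v)|\le\gamma k/2$ is positive. By (4), the expected number of other members is $O(1)$. Markov's inequality proves the lemma for large $k$.

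### B.3 Breaking the symmetry under Async

We show that for a small absolute constant $t_0\le1$ and large $k$,
$$\mathbb P\big[\,|Z_{t_0}|\ge\tfrac13\gamma k\,\pi(t_0)\big]\ge1-\eta/2.\tag{7}$$

Let $\tau_v$ be the first ring of $v$, let $b_v=\xi_v-Y_0(v)$, and define
$$D_t=\sum_{v\in Q}b_v\mathbf 1[\tau_v\le t].$$
Given $Q$ and the signals, $e^t(D_t-\pi(t)\sum_vb_v)$ is a martingale with variance at most $4k(e^t-1)$. By (6) and Doob's inequality, except with probability $O(t_0+1/k)$,
$$D_t\ge\gamma k\pi(t)-\kappa\sqrt k\quad\text{for all }t\le t_0.$$

Call a ring of $v\in Q$ at time $s$ *irregular* if it is not the first ring of $v$, or if $|h_{s-}(v)-h_0(v)|>\kappa\sqrt k/2$. By (5), irregular rings occur at expected rate $O(ks+1)$. Put $g(s)=\kappa\sqrt k+\gamma k\pi(s)/2$. Then
$$\mathbb E\sum_{\text{irregular }s\le t_0}\frac1{g(s)}=O(t_0).$$
Except with probability $O(t_0)$, this sum is at most $\frac12$. Since $g$ is increasing, the number $J_t$ of irregular rings by time $t$ then satisfies $J_t\le g(t)/2$ for all $t\le t_0$.

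Suppose these events hold and $Z_0\ge4\kappa\sqrt k$. We claim, by induction over the rings, that for $t\le t_0$
$$Z_t\ge Z_0+D_t-2J_t\ge2\kappa\sqrt k+\tfrac12\gamma k\pi(t).$$
At a regular ring with $\xi_v=1$, we have $Z+h(v)\ge\kappa\sqrt k/2\ge3$. So at every regular ring, $Z$ increases by at least as much as $D$. At an irregular ring it falls short by at most $2$. This proves the claim, and (7) follows by taking $t_0$ small.

### B.4 Breaking the symmetry under Silent

We prove (7) with $t_0=3m/k$. Here $m$ is any sufficiently large constant, and $k$ is large in terms of $m$. Consider the following conditions on $Q$ and the clocks up to time $t_0$.

1. There are $R\in[2m,4m]$ rings in $Q$, at distinct vertices $v_1,\dots,v_R$ in time order.
2. Each $v_i$ has at most $36m$ outer neighbors that ring.
3. Between $Q$ and any adjacent clique, at most one edge has both endpoints ringing.
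4. The ball of radius $k$ in $H$ around the base vertex of $Q$ is a tree, and no path of length $k$ starting in $Q$ is active during $[0,t_0]$.

The failure probabilities are, respectively, at most
$$O(1/m+m^2/k),\qquad 3me^{-\Omega(m)},\qquad 6k^3t_0^4,\qquad 1/k+k(21m)^k/k!.$$
The last bound uses Definition 2.1(b) and (3). The sum is less than $\eta/8$. Fix $Q$ and clocks satisfying all four conditions.

Suppose $v_i$ reads a nonzero opinion from an outer neighbor $w$. Trace backward the rings that determine this opinion. By condition 4, the trace can leave the branch of the tree containing $w$ only through an edge into $Q$ with both endpoints ringing. By condition 3, this edge is $wv_i$, and $v_i$ has no earlier ring.

The opinion is therefore an odd function of the signals in that branch. By condition 3, different opinions read in this way come from different branches. Hence they are independent fair signs, and they are independent of the signals in $Q$.

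The clique sum after the $i$-th ring thus obeys
$$z_0=0,\qquad z_i=z_{i-1}+\operatorname{sign}\big(z_{i-1}+W_i+\tfrac12\sigma_{v_i}\big),$$
where the $W_i$ are independent sums of at most $36m$ fair signs. Each step moves away from zero with conditional probability at least $\frac12$. So $|z_m|$ stochastically dominates the absolute value of a simple random walk at time $m$. In particular, $|z_m|\ge4\kappa\sqrt m$ with probability at least $1-\eta/8$.

Suppose $z_m\ge4\kappa\sqrt m$. While the sum is at least $2\kappa\sqrt m$, step $i$ is positive whenever $W_i\ge-\kappa\sqrt m$. The later steps therefore dominate a walk with drift $2\gamma$. With probability tending to one as $m\to\infty$, that walk never drops $2\kappa\sqrt m$ below its starting point, and it gains at least $\gamma m$ in $R-m\ge m$ steps. Then
$$Z_{t_0}\ge\gamma m\ge\tfrac13\gamma k\pi(t_0),$$
which proves (7).

### B.5 Completing the polarization

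This step applies to both Async and Silent. Condition on the history up to $t_0$, and suppose $Z_{t_0}\ge\frac13\gamma k\pi(t_0)$.

Let $I_t$ be the clique sum that would result if every ring in $(t_0,t]$ yielded $+1$. It is nondecreasing, and
$$\mathbb EI_t=Z_{t_0}e^{-(t-t_0)}+k\pi(t-t_0)\ge\tfrac13\gamma k\pi(t),\qquad \mathrm{Var}\,I_t\le4k\pi(t).$$
Put $\beta(t)=\gamma k\pi(t)/48$. Apply Chebyshev's inequality at the times $2^it_0\le T$, and use $\pi(2t)\le2\pi(t)$ and $\pi(t)\ge t/(T+1)$. Except with probability $O(1/(kt_0))$, we obtain
$$I_t\ge4\beta(t)\quad\text{for all }t\in[t_0,T].$$

Call a ring of $v\in Q$ at time $s\in(t_0,T]$ *bad* if $|h_{s-}(v)|>\beta(s)$. Without any conditioning, (4) gives
$$\mathbb E\sum_{\text{bad }s}\frac1{\beta(s)}\le\int_{t_0}^T\frac{\mathbb E\sum_{v\in Q}h_s(v)^2}{\beta(s)^3}\,ds=\begin{cases}O(1/(kt_0^2))&\text{under Async},\\ O(1/(kt_0))&\text{under Silent}.\end{cases}$$
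Under Async, $t_0$ is a constant. Under Silent, $kt_0=3m$. Taking $m$ and then $k$ large, we may assume that $\beta(t_0)\ge3$. Outside events of total probability at most $\eta/4$, we may also assume that the bound on $I_t$ holds and that this sum is at most $1$. The number $B_t$ of bad rings by time $t$ is then at most $\beta(t)$.

By induction over the rings,
$$Z_t\ge I_t-2B_t\ge2\beta(t).$$
Indeed, a ring that is not bad has $Z+h(v)\ge\beta(s)\ge3$, and so yields $+1$.

At time $T$, a member of $Q$ is therefore positive unless it had a bad ring or had no ring in $(t_0,T]$. The first group has size at most $\beta(T)\le\eta k/2$. Since $e^{-(T-t_0)}\le\eta/4$, the second has size at most $\eta k/2$, except with probability $O(1/k)$. Together with (7), this proves Lemma 2.2. ∎

## C Proof of Theorem 4.1

Let the truth be $+1$, and let $U_t=\{v:X_t(v)=-1\}$. Define
$$L_t=\sum_v\big|\{w\sim v:X_t(w)\ne X_{t+1}(v)\}\big|.$$
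Adjacency is symmetric, so also $L_t=\sum_v|\{w\sim v:X_{t+1}(w)\ne X_t(v)\}|$. Since $X_{t+2}(v)$ is the strict majority of its neighbors at time $t+1$,
$$L_t-L_{t+1}\ge|\{v:X_{t+2}(v)\ne X_t(v)\}|.$$
Consequently, at most $|U_2|+L_1$ vertices are wrong at some even time $t\ge2$.

If $v\notin U_2$, its term in $L_1$ equals its number of neighbors in $U_1$. If $v\in U_2$, the term is smaller than that number by at least one. Hence
$$|U_2|+L_1\le\sum_{w\in U_1}\deg(w).\tag{8}$$
Every vertex of $U_1$ has most of its neighbors in $U_0$, so the right side is at most $2\Delta|U_0|$. This gives the deterministic bound mentioned in the introduction.

Put $q=1-p\le\frac15$. A vertex of odd degree $r$ lies in $U_1$ with probability at most
$$2^{r-1}q^{(r+1)/2}p^{(r-1)/2}\le0.2\cdot0.8^{\,r-1}.$$
We have $0.2\,r\,0.8^{\,r-1}\le0.41$ for every positive integer $r$. So the right side of (8) has mean at most $0.41|V|$.

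Changing one signal changes that sum by at most $\Delta^2$. By the Efron–Stein inequality, its variance is at most $\Delta^4|V|$. By Chebyshev's inequality, it exceeds $0.45|V|$ with probability $O(\Delta^4/|V|)$. ∎
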